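# Multivariate unobserved heterogeneity in nonparametric frontier models: generic identification and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Efficiency scores make sense only if a firm is compared with firms that face the same conditions, and some of these conditions are unobserved. The usual nonparametric remedy recovers a latent factor as the rank of one input given an instrument. We consider $k\ge2$ latent factors that act jointly on $k$ inputs through an unknown smooth invertible map, with no monotone or triangular structure. The factors are independent of continuous instruments, and they move the frontier in $k$ distinct ways across output mixes or other observed conditions. We show that the conditional density of the inputs is proportional to the determinant of the endogeneity bias in the slope of the frontier. This identifies the factors, up to relabeling, and the frontier on the support of the data, under a condition that holds generically with $k+1$ instruments. With at most $k$ instruments acting one-to-one on the inputs, identification fails. We then estimate the frontier that a given firm would face at other input levels. For Hölder smoothness $\beta$ large enough, a sharp boundary and a nondegenerate design, our estimator has the rate $n^{-\beta/(2\beta+2k-2)}$ if $k\ge3$ and $(\log n/n)^{\beta/(2\beta+2)}$ if $k=2$. We prove that these rates are minimax optimal.

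**Key Words:** Unobserved Heterogeneity, Endogeneity, Nonparametric Frontiers, Control Variables, Minimax Rates.

**JEL Classification:** Primary C14; secondary C26; D24

## 1 Introduction

Efficiency analysis evaluates a firm by comparing its production with the best that the technology allows. Since Farrell (1957), this frontier has been estimated by enveloping the data, as in the DEA estimator of Charnes et al. (1978) and the FDH estimator of Deprins et al. (1984). When the attainable set varies with the environment, the relevant benchmark is the conditional frontier of Cazals et al. (2002) and Daraio and Simar (2005).

Simar, Vanhems and Van Keilegom (2016), hereafter SVV, extended conditional frontiers to an environment that is not observed. They link a scalar latent factor $V$ to one input by an equation $X=\psi(W,V)$, where the instrument $W$ is independent of $V$ and $\psi$ is monotone in $V$. The factor is then the conditional rank of the input. This construction has been applied to universities (Daraio et al., 2021) and to countries (Mastromarco and Simar, 2021). The 2013 version of SVV leaves open the case of several outputs and a multivariate latent factor.

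That case matters in practice. Soil quality and managerial skill, for instance, both affect the use of labor and of fertilizer, so neither input ranks farms by either factor. The difficulty is one of identification. In dimension two or more, the latent types can be rearranged smoothly without changing their distribution, and differently for each value of the instrument. No analysis of inputs and instruments alone can therefore tell which firms share an environment. Multivariate ranks select one arrangement by assumption.

In this paper we show that the frontier supplies the missing information. Suppose that $k\ge2$ factors act on $k$ inputs through a smooth invertible map, and that they change the shape of the frontier in $k$ distinct ways. We obtain three results.

1. The factors and the frontier are globally identified if the instruments can change, in a sufficiently rich way, the *sensitivity* of the inputs to the factors while leaving their *level* fixed (Theorem 2.1).
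2. This condition holds generically with $k+1$ continuous instruments. With at most $k$ instruments acting one-to-one on the inputs, the frontier is not identified (Theorem 2.2).
3. Under stronger smoothness, boundary and design conditions, an explicit estimator of the frontier attains the minimax rate, including its logarithmic factor when $k=2$ (Theorems 3.1 and 3.2). This rate is polynomially slower than with observed factors.

Section 2 presents the model, the identification results and the related literature. Section 3 defines the estimator and gives its asymptotic properties. Section 4 works out two examples and Section 5 concludes. The proofs are in Appendices A and B.

## 2 The Model

### 2.1 Conditional frontiers with several latent factors

Let $V\in\mathbb R^k$, $k\ge2$, be the latent factors and $X\in\mathbb R^k_+$ the inputs linked to them. Let $Y$ be the level of output. With several outputs, $Y$ is the length of the output vector. The vector $Z$, with values in a compact set $\mathcal Z\subset\mathbb R^d$, collects the output mix, the remaining inputs and the observed environmental factors. We observe $(X,Z,Y,W)$, where $W\in\mathbb R^q$ is a vector of instruments. Subscripts such as $\psi_v$ denote Jacobian matrices. A *model* is defined by the following conditions.

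**(M1)** $W$ has a positive density on a bounded open convex set $\mathcal W$. The vector $V$ is uniform on $\mathcal V=(0,1)^k$ and independent of $W$.

**(M2)** $X=\psi(W,V)$, where $\psi$ is $C^1$ on $\overline{\mathcal W}\times\overline{\mathcal V}$, with values in the interior of a compact box $\mathcal X$. For each $w$, the map $\psi(w,\cdot)$ is one-to-one and $\psi_v$ is nonsingular.

**(M3)** Given $(X,W)$, the support of $Z$ is $\mathcal Z$. Given $(X,Z,W)$, the upper endpoint of $Y$ is $\phi(X,Z,V)$, where $\phi$, $\phi_x$ and $\phi_v$ are continuous on $\mathcal X\times\mathcal Z\times\overline{\mathcal V}$.

The conditional efficiency score is $\phi(x,z,v)/y$. Subject to (M3), inefficiency and $Z$ may depend on $(V,W)$ in any way. As in SVV, $Z$ does not enter the input equation.

Let $\nu(\cdot,w)$ be the inverse of $\psi(w,\cdot)$, so that $V=\nu(X,W)$. It is defined on $\mathcal O=\{(\psi(w,v),w):w\in\mathcal W,\ v\in\mathcal V\}$. Replacing $V_1$ by $1-V_1$ if necessary, we take $\det\nu_x>0$. The distribution of the data determines the density of $X$ given $W$ and the boundary of $Y$ given $(X,Z,W)$:
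$$
f(x|w)=\det\nu_x(x,w),\qquad B(x,z,w)=\phi\big(x,z,\nu(x,w)\big). \tag{2.1}
$$

The frontier of a firm at its own inputs is thus identified. Marginal products, returns to scale, input efficiency and the order-$m$ scores of SVV require more, because they compare firms of the same type at *different* inputs. The basic object is
$$
\phi\big(x_1,z,\nu(x_0,w_0)\big), \tag{2.2}
$$
the frontier that a firm observed at $(x_0,w_0)$ would face with inputs $x_1$.

### 2.2 Endogeneity and a determinant identity

Choose $z_1,\dots,z_k\in\mathcal Z$ and put
$$
g(x,v)=\big(\phi(x,z_j,v)\big)_{j\le k},\qquad T(x,w)=\big(B(x,z_j,w)\big)_{j\le k}=g\big(x,\nu(x,w)\big).
$$
Where $g_v$ is nonsingular, $g(x,\cdot)$ has a local inverse $\eta(x,\cdot)$. The identified vector $T$ then distinguishes the types at a given $x$. It remains to match types across values of $x$.

Consider the two $k\times k$ matrices
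$$
M(x,w)=T_x(x,w),\qquad C(x,t)=g_x\big(x,\eta(x,t)\big)=-\eta_t^{-1}\eta_x .
$$
The matrix $C$ contains the true marginal products. The matrix $M$ contains the slopes of the observed boundary, along which $V$ changes with $x$. Hence $M-C$ is the endogeneity bias. Differentiating $\nu(x,w)=\eta(x,T(x,w))$ and using (2.1) gives
$$
f(x|w)=\det\eta_t(x,t)\,\det\big\{M(x,w)-C(x,t)\big\},\qquad t=T(x,w). \tag{2.3}
$$

If $w$ varies while $x$ and $t$ stay fixed, the unknowns $\det\eta_t$ and $C$ in (2.3) are constant, whereas $f$ and $M$ are identified. Fixing $t$ uses up $k$ instruments, which is why one more is needed.

The identity is linear in suitable regressors. Let $J=\binom{2k}{k}$ and let $m(M)\in\mathbb R^J$ be the vector of $k\times k$ minors of $\binom{I}{M}$. Up to sign, these are the minors of $M$ of all orders, including the constant $1$. Let $\theta=\Theta(\nabla\eta)$ be the corresponding vector of $k\times k$ minors of $\nabla\eta=(\eta_x,\eta_t)$. By the Cauchy–Binet formula and Cramer's rule,
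$$
f(x|w)=\theta(x,t)^\top m\big(M(x,w)\big),\qquad C=R(\theta). \tag{2.4}
$$
Here each entry of $R(\theta)$ is, up to a known sign, a component of $\theta$ divided by the component $\det\eta_t$. For $k=2$,
$$
f=\det\eta_t\,\big\{\det M-C_{22}M_{11}+C_{21}M_{12}+C_{12}M_{21}-C_{11}M_{22}+\det C\big\}.
$$

### 2.3 Identification

The *fiber* of $(w,v)$ is the set $\{w'\in\mathcal W:\psi(w',v)=\psi(w,v)\}$ of instrument values at which type $v$ chooses the same inputs. We call $(w,v)$ *informative* if $\psi_w(w,v)$ has rank $k$ and if, for every $k\times k$ matrix $\Lambda\ne0$, the function
$$
w'\mapsto\det\{I+\Lambda\psi_v(w',v)\}
$$
is nonconstant on every neighborhood of $w$ in the fiber. We use two conditions.

**(I1)** For a dense set of $(x,v)\in\mathcal X\times\mathcal V$, the vectors $\phi_v(x,z,v)$, $z\in\mathcal Z$, span $\mathbb R^k$.

**(I2)** The informative points are dense in $\mathcal W\times\mathcal V$.

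Condition (I1) says that no combination of the factors leaves the whole frontier unchanged to first order. It requires $Z$ to take at least $k$ values.

**Theorem 2.1.** *Assume (M1)–(M3), (I1) and (I2). Let $(\tilde\psi,\tilde\phi)$ be any model satisfying (M1)–(M3) that generates the same distribution of $(X,Z,Y,W)$. Then there is a volume-preserving diffeomorphism $H$ of $\mathcal V$ such that, for all $w,v,z$ and $x=\psi(w,v)$,*
$$
\tilde\psi(w,H(v))=\psi(w,v),\qquad \tilde\phi(x,z,H(v))=\phi(x,z,v).
$$

The competing model need not be close to the true one, nor satisfy (I1) or (I2). The map $H$ only renames the types. The data therefore determine which firms share an environment, and they determine (2.2) for every $x_1$ that the firm's type chooses at some value of the instruments.

We next ask how many instruments are needed. If $q\ge k+1$ and $\psi$ is $C^J$, define for a scalar function $u(w,v)$
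$$
\mathcal Du=\det\frac{\partial(u,\psi_1,\dots,\psi_k)}{\partial(w_1,\dots,w_{k+1})}.
$$
Applying $\mathcal D$ componentwise to $m=m(\psi_v)$, put $\Delta_\psi=\det[m,\mathcal Dm,\dots,\mathcal D^{J-1}m]$.

**Theorem 2.2.** *Assume (M1)–(M3).*

*(i) Let $q\ge k+1$ and let $\psi$ be $C^J$. Every point with $\Delta_\psi\neq0$ is informative. In particular, (I2) holds if $\psi$ is real analytic and $\Delta_\psi\ne0$ at one point. Moreover, for any such $C^J$ map $\psi$, the map $\psi+p$ satisfies (M2) and (I2) for Lebesgue-almost every polynomial map $p$ of degree at most $J$ with small enough coefficients.*

*(ii) Let $q\le k$, and suppose that for each $v\in\overline{\mathcal V}$ the map $\psi(\cdot,v)$ is one-to-one on $\overline{\mathcal W}$ with Jacobian of rank $q$. Take $w_0\ne w_1$ in $\mathcal W$, $v_0\in\mathcal V$ and $x_j=\psi(w_j,v_0)$. If $\phi_v(x_1,z,v_0)\ne0$, then the models that generate the same distribution of the data give (2.2) every value in an open interval.*

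Part (i) is genericity in the sense of Hunt et al. (1992). The models in part (ii) can be taken arbitrarily close to the true one in $C^1$, so requiring positive marginal products does not restore identification. Part (ii) needs $k\ge2$, which explains why one instrument suffices in SVV.

**Remark 2.1.** Condition (I2) fails for $\psi(w,v)=\mu(w)+v$, whatever the number of instruments. Such instruments move the level of the inputs but never their sensitivity to $V$.

**Remark 2.2.** The proof of Theorem 2.1 uses (M3) only through the smoothness of $\phi$ and the fact that $B$ is identified. It therefore applies to any equation $Y=\mu(X,\varepsilon)$ with $(\varepsilon,V)$ independent of $W$ and $\varepsilon$ of arbitrary dimension, including stochastic frontiers. Take bounded functions $a_j$, and let
$$
\phi(x,j,v)=E\{a_j(\mu(x,\varepsilon))\mid V=v\},\qquad B(x,j,w)=E\{a_j(Y)\mid X=x,W=w\}.
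$$
Under (M1), (M2), (I1) and (I2), the control variable $V$ is identified up to relabeling among the models in which these functions are $C^1$. So is the structural mean $Ea_j(\mu(x,\varepsilon))=\int\phi(x,j,v)\,dv$, at every $x$ that each type chooses for some $w$.

### 2.4 Related literature

The conditional rank used by SVV comes from Matzkin (2003) and Imbens and Newey (2009), and Kasy (2011) shows how much it depends on scalar heterogeneity. For multivariate first stages, Gunsilius (2023) imposes cyclic monotonicity. Puli and Ranganath (2020) obtain valid control variables from a known structure such as additivity. Kono (2026) studies discrete treatments with a cyclically monotone outcome equation. Nasr-Esfahany et al. (2023) treat vector heterogeneity when the confounders are observed, and scalar heterogeneity when only an instrument is available. Several of these results allow discrete instruments, which ours do not. To our knowledge, none identifies the control variable in an otherwise unrestricted invertible first stage.

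Comparing two structures through the change-of-variables formula is the method of Matzkin (2008) and Berry and Haile (2018). There the endogenous variables have a joint density. Here $(X,T)$ given $W$ lies on a $k$-dimensional surface in $\mathbb R^{2k}$, and the information comes from the different slopes of the surfaces through a point. The split of an observed slope into a structural slope and a bias appears in Chesher (2003). Condition (I2) is close in spirit to identification through heteroskedasticity (Rigobon, 2003). The rearrangements in Theorem 2.2(ii) are familiar from Hyvärinen and Pajunen (1999).

Finally, Ben-Moshe and Genesove (2026) stress that a frontier common to all firms can be identified without instruments. Our concern is the frontier specific to each latent type.

## 3 Asymptotic Properties

We observe an i.i.d. sample $(X_i,Z_i,Y_i,W_i)$, $i=1,\dots,n$. Fix $(x_0,w_0)\in\mathcal O$, and write $v_0=\nu(x_0,w_0)$ and $\gamma(x)=g(x,v_0)$. We estimate $\gamma(x_1)$ for some $x_1\ne x_0$. This is the frontier (2.2) at $z_1,\dots,z_k$.

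Let $\mathcal Z$ be a box, and let $\psi$ and $\phi$ have Hölder smoothness
$$
\beta\ge k+q+d+1. \tag{3.1}
$$
Let $\mathcal K\subset\mathcal O$ be a given finite union of compact boxes containing $(x_0,w_0)$, and let $\kappa(x,w)\in[0,1]$ be a given weight that vanishes outside $\mathcal K$. Let $\mathcal X_1$ be a compact convex set with nonempty interior containing $x_0$ and $x_1$. Put $\ell_n=\log n$ if $k=2$ and $\ell_n=1$ if $k\ge3$, and define
$$
b=\Big(\frac{\log^2n}{n}\Big)^{1/(\beta+k+q+d)},\qquad h=\Big(\frac{\ell_n}{n}\Big)^{1/(2\beta+2k-2)},\qquad r_n=h^\beta .
$$

**Step 1: the observed boundary.** Divide $\mathcal K\times\mathcal Z$ into rectangular cells with sides of order $b$. On each cell, consider the polynomials of degree less than $\beta$ that lie above all outputs observed there, and let $\widehat B$ be one with the smallest integral. Estimators of this type are due to Hall and Van Keilegom (2009), Jirak et al. (2014) and Selk et al. (2022). Evaluating and differentiating $\widehat B$ gives $\widehat T$, $\widehat M$ and $\widehat m=m(\widehat M)$.

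**Step 2: the marginal products.** Let $K$ be a smooth symmetric kernel supported on the unit ball of $\mathbb R^{2k}$, with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Write $K_h=h^{-2k}K(\cdot/h)$. For $\zeta\in\mathbb R^{2k}$, define
$$
\begin{aligned}
\widehat a(\zeta)&=\frac1n\sum_{i=1}^n\kappa(X_i,W_i)\,K_h\big((X_i,\widehat T(X_i,W_i))-\zeta\big)\,\widehat m(X_i,W_i),\\
\widehat\Gamma(\zeta)&=\frac1n\sum_{i=1}^n\int\kappa(x,W_i)\,K_h\big((x,\widehat T(x,W_i))-\zeta\big)\,(\widehat m\widehat m^\top)(x,W_i)\,dx .
\end{aligned}
$$
The local normal equations for (2.4) give $\widehat\theta=\widehat\Gamma^{-1}\widehat a$ and $\widehat C=R(\widehat\theta)$.

**Step 3: the frontier.** For $\bar x\in\mathcal X_1$, let $\pi:[0,2]\to\mathcal X_1$ run linearly from $x_0$ to $\bar x$ on $[0,1]$, and from $\bar x$ to $x_1$ on $[1,2]$. Solve
$$
\dot\tau_{\bar x}(s)=\widehat C\big(\pi(s),\tau_{\bar x}(s)\big)\,\dot\pi(s),\qquad\tau_{\bar x}(0)=\widehat T(x_0,w_0).
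$$
The estimator $\widehat\gamma$ is the average of $\tau_{\bar x}(2)$ over $\bar x\in\mathcal X_1$. It is set to zero if any step is undefined. In the population all paths give the same value, and averaging over them reduces the order of the variance.

The class $\mathcal P(L)$ is defined by (M1)–(M3) and by conditions (A1)–(A4) of Appendix B, with constant $L$. These require smoothness of order $\beta$, full-rank derivatives of $\psi$, invertibility of $g(x,\cdot)$, a sharp boundary, and no collinearity among the regressors in (2.4).

**Theorem 3.1.** *Assume (3.1). For every $L$,*
$$
\lim_{c\to\infty}\limsup_{n\to\infty}\sup_{P\in\mathcal P(L)}P\big(|\widehat\gamma-\gamma(x_1)|>c\,r_n\big)=0 .
$$

**Theorem 3.2.** *Assume (3.1) and let $P_0\in\mathcal P(L)$. There exist constants $L'\ge L$ and $c>0$, and models $P_n\in\mathcal P(L')$ whose functions $\psi,\phi$ converge in $C^2$ to those of $P_0$, such that for all large $n$ and every estimator $\check\gamma$,*
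$$
\max_{P\in\{P_0,P_n\}}P\big(|\check\gamma-\gamma_P(x_1)|\ge c\,r_n\big)\ge\tfrac14 .
$$

Hence, if one of the classes is nonempty, $r_n$ is the minimax rate over $\mathcal P(L)$ for all large $L$. The dimensions $q$ and $d$ enter (3.1), but not the rate.

**Remark 3.1.** If $V$ were observed, Step 1 could be applied with covariates $(X,Z,V)$ near $(x_1,v_0)$. The proof of Lemma B.1 then gives the rate $(\log^2n/n)^{\beta/(\beta+2k+d)}$, which is polynomially faster than $r_n$. SVV find that estimating a scalar factor does not affect the limit laws of their estimators. In the present setting every estimator pays for not observing $V$.

## 4 Illustrative Examples

### 4.1 An instrument that changes the loadings

Let $q=k+1$ and
$$
X=(W_1,\dots,W_k)^\top+G(W_{k+1})V,\qquad G_{ij}(s)=s^{e_{ij}}, \tag{4.1}
$$
where the $e_{ij}$ are distinct powers of two and $G$ is nonsingular on $\overline{\mathcal W}$. Distinct minors of a matrix involve disjoint sets of square-free monomials in its entries, and distinct square-free monomials give distinct powers of $s$. The minors of $G(s)$ are therefore linearly independent polynomials. For $k=2$ we may take
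$$
G(s)=\begin{pmatrix}s&s^2\\ s^4&s^8\end{pmatrix},\quad 0<s<1,\qquad\text{with minors }1,\ s,\ s^2,\ s^4,\ s^8,\ s^9-s^6 .
$$
Here $\Delta_\psi$ is, up to sign, the Wronskian of the minors. It is a nonzero polynomial, so (I2) holds. By contrast, the conditional rank of $X_1$ ranks firms by $V_1+W_3V_2$, and so its meaning changes with the instrument.

Take $\phi(x,z,v)=\phi_0(x)\exp(v_1+v_2z+\dots+v_kz^{k-1})$, with $\phi_0$ smooth and positive. Then (I1) and (A2) hold for any distinct $z_1,\dots,z_k$. Let $W$, $Z$ and $Y/\phi\in(0,1)$ be uniform, independent of each other and of $V$. Let $\kappa$ be smooth and positive at $(x_0,w_0)$. By the comment following (A4), the model belongs to $\mathcal P(L)$ for large $L$ when the set $\mathcal X_0$ of Appendix B is a small ball around $x_0$.

### 4.2 Firms with market power over their inputs

Suppose that a firm maximizes $\Pi(x,V)-p^\top x-\frac12x^\top Qx$, where expected revenue $\Pi$ is $C^2$ and concave in $x$. The instruments $W=(p,Q)$ describe input supply, with $Q$ symmetric and positive definite. Assume that the optimum is interior, that $\Pi_x(x,\cdot)$ is one-to-one, and that $\Pi_{xv}$ is nonsingular. With $\Sigma=(Q-\Pi_{xx})^{-1}$, the first-order condition gives $\psi_p=-\Sigma$ and $\psi_v=\Sigma\Pi_{xv}$.

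Along a fiber, $Q$ varies freely and $p$ adjusts, so $\Sigma$ ranges over an open set of symmetric matrices. Put $\Lambda^*=\Pi_{xv}\Lambda$. If $\det(I+\Lambda\psi_v)=\det(I+\Lambda^*\Sigma)$ is constant on such a set, this polynomial equals one for every symmetric $\Sigma$. Then $\Lambda^*\Sigma$ is always nilpotent. Its trace vanishes, so $\Lambda^*$ is skew-symmetric. Taking $\Sigma=I$ shows that $\Lambda^*$ is also nilpotent, hence zero.

Thus (I2) holds for *every* such revenue function, and the analyst need not know that firms optimize. If only $p$ varies, Theorem 2.2(ii) applies instead. Theorem 3.1 does not cover this example, because the symmetry of $\Sigma$ makes the regressors in (2.4) collinear.

## 5 Conclusions

Several latent factors that act invertibly on the inputs, and in distinct ways on the frontier, can be recovered without ranking the firms. The shape of the frontier separates the types at given inputs, and identity (2.3) connects them across inputs. One more continuous instrument than factors is generically enough. For smooth models with a sharp boundary and a nondegenerate design, we have also found the optimal rate of estimation.

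We have not settled identification when (I1) fails, the optimal rate when (3.1) fails, or estimation under the collinear design of Section 4.2. The finite-sample behavior of the estimator also remains to be studied.

## Appendix A: Proofs of the Identification Results

By (M2), the map $(w,v)\mapsto(\psi(w,v),w)$ extends to a diffeomorphism of a neighborhood of $\overline{\mathcal W}\times\overline{\mathcal V}$ onto its image. Hence $\mathcal O$ is connected and is the interior of the support of $(X,W)$. The functions $f$ and $B$ are continuous, so the distribution of the data determines them everywhere on $\mathcal O$ and $\mathcal O\times\mathcal Z$.

**Proof of Theorem 2.1.** The two models have the same $\mathcal O$, $f$ and $B$. Define the $C^1$ map
$$
H(w,v)=\tilde\nu(\psi(w,v),w).
$$
We show that it does not depend on $w$.

By (I2), $\psi_w$ has rank $k$ on an open dense set. On this set $(w,v)\mapsto(\psi(w,v),v)$ is a submersion, and hence an open map. The set in (I1) is open and dense. The informative points whose image lies in that set are therefore dense. Fix such a point $(w_0,v_0)$, let $x_0=\psi(w_0,v_0)$, and choose $z_1,\dots,z_k$ with $g_v(x_0,v_0)$ nonsingular. Define $\tilde g$ from $\tilde\phi$ with the same $z_j$.

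We have $g(x,\nu(x,w))=\tilde g(x,\tilde\nu(x,w))$, so $g_v\nu_w=\tilde g_v\tilde\nu_w$. At $(x_0,w_0)$ the left side has rank $k$, because $\nu_w=-\psi_v^{-1}\psi_w$. Thus $\tilde g_v$ is nonsingular there. The implicit function theorem gives a $C^1$ solution $S(x,v)$ of $\tilde g(x,S)=g(x,v)$, with $S_v$ nonsingular, such that
$$
\tilde\nu(x,w)=S\big(x,\nu(x,w)\big)\quad\text{near }(x_0,w_0). \tag{A.1}
$$

Evaluate $S_x$ and $S_v$ at $(x_0,v_0)$ and put $\Lambda=S_v^{-1}S_x$. For $w$ near $w_0$ in the fiber, $\nu(x_0,w)=v_0$ and $\nu_x(x_0,w)^{-1}=\psi_v(w,v_0)$. Differentiating (A.1) in $x$ gives
$$
\tilde\nu_x(x_0,w)=S_v\{I+\Lambda\psi_v(w,v_0)\}\,\nu_x(x_0,w).
$$
Since $|\det\tilde\nu_x|=f=|\det\nu_x|$, it follows that
$$
|\det\{I+\Lambda\psi_v(w,v_0)\}|=|\det S_v|^{-1}.
$$
By continuity, the determinant on the left is itself constant near $w_0$ in the fiber. As the point is informative, $\Lambda=0$. By (A.1), $\partial H/\partial w=S_x\psi_w=0$ at $(w_0,v_0)$.

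This derivative is continuous and vanishes on a dense set, so it vanishes everywhere. Since $\mathcal W$ is connected, $H(w,v)=H(v)$. The map $H=\tilde\psi(w,\cdot)^{-1}\circ\psi(w,\cdot)$ is a diffeomorphism of $\mathcal V$, and it preserves volume because the two densities agree. The identity for $\tilde\phi$ follows from the equality of the boundaries $B$. □

The next lemma serves both for Theorem 2.2(ii) and for the lower bound.

**Lemma A.1.** *Assume (M1)–(M3). Let $S(x,v)$ be $C^1$, equal to $v$ for $v$ outside a compact subset of $\mathcal V$, and close enough in $C^1$ to the map $(x,v)\mapsto v$. Define*
$$
\tilde\nu(x,w)=S(x,\nu(x,w)),\qquad\tilde\phi(x,z,S(x,v))=\phi(x,z,v),
$$
*and keep the law of $W$ and the conditional law of $(Z,Y)$ given $(X,W)$. With a uniform latent vector independent of $W$, this defines a model with the same $\mathcal O$ and $B$, and*
$$
\tilde f/f=\det(S_v+S_x\psi_v).
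$$

*Proof.* The maps $S(x,\cdot)$ and $H^w=S(\psi(w,\cdot),\cdot)$ extend by the identity to $\mathbb R^k$, where they differ from the identity by a contraction. They are therefore diffeomorphisms, and they map $\mathcal V$ onto itself. Put $\tilde\psi(w,\cdot)=\psi(w,\cdot)\circ(H^w)^{-1}$. This map has the same range as $\psi(w,\cdot)$, and its inverse is $\tilde\nu$. Also $\tilde\phi(x,z,\tilde\nu(x,w))=B(x,z,w)$, so (M3) holds. The density ratio is the Jacobian determinant of $H^w$. □

**Proof of Theorem 2.2.** (i) The operator $\mathcal D$ is a vector field in $w$ with $\mathcal D\psi=0$. Its coefficients are, up to sign, $k\times k$ minors of $\psi_w$. Suppose $\Delta_\psi(w,v)\ne0$. Then this field is nonzero at $(w,v)$, so $\psi_w$ has rank $k$. Its integral curve through $w$ lies in the fiber, and $\Delta_\psi$ is the Wronskian of the components of $m(\psi_v)$ along that curve. These components are thus linearly independent on every arc around $w$. Now
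$$
\det(I+\Lambda\psi_v)=\sum_{|A|=|A'|}\det(\Lambda_{A,A'})\,\det\big((\psi_v)_{A',A}\big),
$$
where the sum runs over subsets of $\{1,\dots,k\}$. If this is constant on such an arc, the coefficient of every nonempty minor vanishes. The coefficients of the $1\times1$ minors are the entries of $\Lambda$, so $\Lambda=0$. The point is therefore informative. The analytic case follows, since a nonzero analytic function on a connected open set is nonzero on a dense set.

Next, $\Delta_\psi$ is a fixed polynomial in the derivatives of $\psi$ of order at most $J$. It is not the zero polynomial: for the map (4.1) it equals, up to sign, the Wronskian of linearly independent polynomials. For fixed $(w,v)$, the derivatives of $p$ of orders $0,\dots,J$ at that point are an invertible linear function of its coefficients. Hence $\Delta_{\psi+p}(w,v)\ne0$ for almost every $p$. By Fubini's theorem, for almost every $p$ this holds at almost every $(w,v)$, which gives (I2). Finally, (M2) and compactness give $|\psi(w,v)-\psi(w,v')|\ge c|v-v'|$ for some $c>0$, so (M2) persists for small $p$.

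(ii) Choose a smooth divergence-free vector field $\xi$, compactly supported in $\mathcal V$, with $\phi_v(x_1,z,v_0)\xi(v_0)\ne0$. Since $k\ge2$, a field $(\partial_2u,-\partial_1u,0,\dots,0)$ in suitably rotated coordinates will do. Its flow $\Xi_s$ preserves volume. Choose a smooth $\chi$, compactly supported in $\mathcal W$, with $\chi(w_0)=0$ and $\chi(w_1)=1$.

The map $(w,v)\mapsto(\psi(w,v),v)$ is a one-to-one immersion of a compact set, and hence an embedding. A compactly supported $C^1$ function on an embedded submanifold extends to the ambient space. There is therefore a $C^1$ function $\bar\chi$ on $\mathbb R^{2k}$ with $\bar\chi(\psi(w,v),v)=\chi(w)$ for all $w$ and all $v$ in the support of $\xi$.

For small $|\epsilon|$, apply Lemma A.1 to $S^\epsilon(x,v)=\Xi_{\epsilon\bar\chi(x,v)}(v)$. Then $H^w=\Xi_{\epsilon\chi(w)}$ preserves volume, so $\tilde f=f$ and the distribution of the data is unchanged. Also $\tilde\nu(x_0,w_0)=v_0$. In the new model (2.2) equals $\phi(x_1,z,v_\epsilon)$, where $S^\epsilon(x_1,v_\epsilon)=v_0$. Since $\bar\chi(x_1,v_0)=1$, its derivative at $\epsilon=0$ is $-\phi_v(x_1,z,v_0)\xi(v_0)\ne0$. □

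## Appendix B: Proofs of the Asymptotic Results

### Assumptions

Fix a compact convex set $\mathcal X_0\subset\mathcal X$ whose interior contains $\mathcal X_1$. The sets $\mathcal W,\mathcal X,\mathcal Z,\mathcal K$, the weight $\kappa$ and the points $x_0,x_1,w_0,z_j$ are the same for all models in the class.

**(A1)** The Hölder norms of order $\beta$ of $\psi$ and $\phi$, and the density of $W$, are at most $L$. The $k$-th singular values of $\psi_v$ and $\psi_w$ are at least $1/L$.

**(A2)** $|g(x,v)-g(x,v')|\ge|v-v'|/L$ for all $x\in\mathcal X_0$ and all $v,v'$.

**(A3)** $\mathcal K\subset\mathcal O$. On $\mathcal K\times\mathcal Z$, the vector $(X,W,Z)$ has a density of at least $1/L$, and $P(Y\ge B(X,Z,W)-u\mid X,Z,W)\ge u/L$ for $0<u\le1/L$.

**(A4)** Let $\mathcal T=\{(x,t):x\in\mathcal X_0,\ |t-\gamma(x)|\le1/L\}$. On the section of $\mathcal T$ at each $x\in\mathcal X_0$, the matrix-valued measure
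$$
A\mapsto E\big[\kappa(x,W)\,m(M(x,W))\,m(M(x,W))^\top\,\mathbb 1\{T(x,W)\in A\}\big]
$$
has a density $\Gamma(x,\cdot)$. On $\mathcal T$, the Hölder norm of order $\beta-1$ of $\Gamma$ is at most $L$, and its smallest eigenvalue is at least $1/L$.

To interpret (A4), suppose that (A1) and (A2) hold and that $\kappa$ and the density of $W$ are smooth. Taking $T(x,w)$ locally as $k$ of the coordinates of $w$ shows that $\Gamma$ has the required smoothness, and that it is an integral of $\kappa\,mm^\top$ over the fiber with positive weights. On a fiber, $M=C+g_v\psi_v^{-1}$ with $C$ and $g_v$ constant. By the Cauchy–Binet formula, $m(M)\det\psi_v$ is then a fixed invertible linear transform of $m(\psi_v)$. Hence $\Gamma$ is positive definite whenever the fiber contains a point with $\kappa>0$ and $\Delta_\psi\ne0$.

Below, $\lesssim$ means an inequality up to a constant that does not depend on $n$. In the upper bound, all constants and $O_P$ terms are uniform over $\mathcal P(L)$.

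**Lemma B.1.** *With probability tending to one, $\sup_{\mathcal K}|\widehat T-T|\lesssim b^\beta$ and $\sup_{\mathcal K}|\widehat M-M|\lesssim b^{\beta-1}$.*

*Proof.* By (A1) and the inverse function theorem, $B$ has bounded Hölder norm of order $\beta$ on each cell. Split each side of each cell into $n_0$ equal parts, with $n_0$ fixed below. By (A3), a given subcell contains no observation with $Y_i\ge B(X_i,Z_i,W_i)-b^\beta$ with probability at most $\exp(-c\log^2n)$. With probability tending to one, every subcell therefore contains such an observation.

Fix a cell and rescale it to the unit cube. Adding a constant to a Taylor polynomial of $B$ gives a polynomial $p_0$ with $0\le p_0-B\lesssim b^\beta$, which is feasible in Step 1. Let $p$ be any feasible polynomial with $\int p\le\int p_0$, and let $u=p-p_0$. At one point of each subcell, $u\ge-c_1b^\beta$. By equivalence of norms on polynomials of bounded degree, $u\ge-c_1b^\beta-c_2\|u\|_\infty/n_0$ on the whole cube. Since $\int u\le0$,
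$$
\|u\|_\infty\le c_3\int|u|\le2c_3\int\max(-u,0)\le2c_3\big(c_1b^\beta+c_2\|u\|_\infty/n_0\big).
$$
For $n_0\ge4c_2c_3$ this gives $\|u\|_\infty\lesssim b^\beta$. In particular, a minimizer exists. In the original scale, $\nabla u$ and $\nabla(p_0-B)$ are $O(b^{\beta-1})$. □

The marginal products have smoothing bias of order $h^{\beta-1}$. The next lemma will show that this bias is, up to $O(h^\beta)$, that of a nearby family of frontiers, so that one order is gained by integration.

**Lemma B.2.** *Let $F$ be a polynomial map, and let $u$ have bounded Hölder norm of order $\beta-1$ on the ball of radius $h$ around $\zeta$. Then*
$$
\big(K_h*F(u)\big)(\zeta)=F\big((K_h*u)(\zeta)\big)+O(h^\beta).
$$

*Proof.* Write $u(\zeta+\omega)=u_0+p(\omega)+\rho(\omega)$, where $p$ is a polynomial of degree less than $\beta-1$ with $p(0)=0$, and $|\rho(\omega)|\lesssim|\omega|^{\beta-1}$. Then
$$
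F(u(\zeta+\omega))=F(u_0+p(\omega))+F'(u_0)\rho(\omega)+O(|\omega|^\beta).
$$
The first term is a polynomial in $\omega$, and its integral against $K_h$ is $F(u_0)+O(h^\beta)$. Moreover, $\bar\rho=\int K_h\rho=(K_h*u)(\zeta)-u_0=O(h^{\beta-1})$. As $\beta\ge2$, both sides of the claim equal $F(u_0)+F'(u_0)\bar\rho+O(h^\beta)$. □

**Proof of Theorem 3.1.** By (A4), each section of $\mathcal T$ lies in $g(x,\mathcal V)$. By (A1) and (A2), $\eta$ is therefore defined on $\mathcal T$, it has bounded Hölder norm of order $\beta$ on balls in $\mathcal T$, and $|\det\eta_t|$ is bounded away from zero. We work on
$$
\mathcal T_1=\{(x,t):x\in\mathcal X_1,\ |t-\gamma(x)|\le1/(2L)\},
$$
whose $3h$-neighborhood lies in $\mathcal T$ for large $n$. Put $\epsilon_n=h^{\beta-1}\sqrt{\log n}$. By (3.1), $\beta>3$ and
$$
\frac{\beta-1}{\beta+k+q+d}\ge\frac{\beta-1}{2\beta-1}>\frac{\beta}{2\beta+2k-2}.
$$
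Consequently,
$$
b^{\beta-1}+b^\beta/h=o(h^\beta),\qquad\epsilon_n^2/h=o(h^\beta),\qquad nh^{2\beta+2k-2}=\ell_n. \tag{B.1}
$$

*The sample moments.* Let $a_n$ and $\Gamma_n$ be $\widehat a$ and $\widehat\Gamma$ computed with the true $T$ and $M$. By (2.4) and the definition of $\Gamma$,
$$
Ea_n=K_h*(\Gamma\theta),\qquad E\Gamma_n=K_h*\Gamma .
$$
Write $T_i=T(X_i,W_i)$ and $\kappa_i=\kappa(X_i,W_i)$. One component of $m$ equals one and $f$ is bounded. Hence, by (A4), the law of $(X_i,T_i)$ weighted by $\kappa_i$ has a bounded density on $\mathcal T$.

The summands of $a_n$ are $O(h^{-2k})$ and those of $\Gamma_n$ are $O(h^{-k})$. Both have bounded absolute means, so their variances are $O(h^{-2k})$ and $O(h^{-k})$. They are Lipschitz in $\zeta$ with constants polynomial in $n$. Put $N=a_n-Ea_n$. Bernstein's inequality on a grid of polynomial size gives, uniformly on $\mathcal T_1$,
$$
N=O_P(\epsilon_n),\qquad\nabla N=O_P(\epsilon_n/h),\qquad\Gamma_n-E\Gamma_n=O_P\Big(\sqrt{\tfrac{\log n}{nh^k}}\Big)=O_P(h^\beta). \tag{B.2}
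$$
The last equality uses $h^{k-2}\log n\lesssim\ell_n$.

By Lemma B.1, replacing $(T,M)$ by $(\widehat T,\widehat M)$ changes the $i$-th summand of $a_n(\zeta)$ by at most a constant times
$$
(b^\beta/h+b^{\beta-1})\,h^{-2k}\kappa_i\,\mathbb 1\{|(X_i,T_i)-\zeta|\le2h\}.
$$
The average of $h^{-2k}\kappa_i\mathbb 1\{\cdot\}$ is $O_P(1)$ uniformly in $\zeta$, by Bernstein's inequality for balls of radius $3h$ centered on a grid. The same argument, with an integral over $x$, applies to $\Gamma_n$. By (B.1) and (B.2), uniformly on $\mathcal T_1$,
$$
\widehat a=K_h*(\Gamma\theta)+N+O_P(h^\beta),\qquad\widehat\Gamma=K_h*\Gamma+O_P(h^\beta). \tag{B.3}
$$

*The marginal products.* Let $\bar\eta=K_h*\eta$ and $\bar\theta=\Theta(\nabla\bar\eta)$. Then $\bar\eta-\eta=O(h^\beta)$, while $\nabla\bar\eta-\nabla\eta$ and $K_h*\Gamma-\Gamma$ are $O(h^{\beta-1})$. Lemma B.2, with $u=(\Gamma,\nabla\eta)$, gives
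$$
K_h*(\Gamma\theta)=(K_h*\Gamma)\bar\theta+O(h^\beta).
$$
Together with (B.3), this yields $\widehat\theta-\bar\theta=\Gamma^{-1}N+O_P(h^\beta)$. The map $R$ is smooth near $\theta$, and $R(\bar\theta)=-\bar\eta_t^{-1}\bar\eta_x$. A Taylor expansion now gives, uniformly on $\mathcal T_1$,
$$
\bar\eta_x+\bar\eta_t\widehat C=\Phi+O_P(h^\beta),\qquad\Phi=\eta_t\,R'(\theta)[\Gamma^{-1}N]. \tag{B.4}
$$
The matrix $\Phi(\zeta)$ is linear in $N(\zeta)$, with nonrandom coefficients that are bounded and Lipschitz in $t$. By (B.2), it is $O_P(\epsilon_n)$ and its Lipschitz constant in $t$ is $O_P(\epsilon_n/h)$.

*Integration along a path.* Write $\tau=\tau_{\bar x}$. The following bounds are uniform in $\bar x$. With probability tending to one, $\widehat C$ is smooth on $\mathcal T_1$. As long as $(\pi,\tau)$ stays in $\mathcal T_1$, (B.4) gives
$$
\frac{d}{ds}\bar\eta(\pi,\tau)=\Phi(\pi,\tau)\dot\pi+O_P(h^\beta).
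$$
At $s=0$, Lemma B.1 gives $\bar\eta(\pi,\tau)=v_0+O_P(h^\beta)$. Hence $\eta(\pi,\tau)-v_0=O_P(\epsilon_n)$, and applying $g(\pi,\cdot)$ gives $\tau-\gamma(\pi)=O_P(\epsilon_n)$. With probability tending to one, every solution therefore stays in $\mathcal T_1$ and exists on $[0,2]$.

Replacing $\tau$ by $\gamma(\pi)$ inside $\Phi$ costs $O_P(\epsilon_n^2/h)$. Expanding $g(x_1,\cdot)$ around $v_0$ and using (B.1), we obtain
$$
\tau(2)-\gamma(x_1)=g_v(x_1,v_0)\int_0^2\Phi\big(\pi,\gamma(\pi)\big)\dot\pi\,ds+O_P(h^\beta). \tag{B.5}
$$

*Averaging over the paths.* Let $\bar x$ be uniform on $\mathcal X_1$. The density of $x_j+s(\bar x-x_j)$ at $x$ is $O(s^{-k})$, and it vanishes unless $s\ge|x-x_j|/\operatorname{diam}\mathcal X_1$. Integrating over $s$ shows that the mean occupation density of the paths is at most a constant times $\sum_{j=0,1}|x-x_j|^{1-k}$. This is the classical bound behind potential estimates for Sobolev functions.

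The average of the integral in (B.5) thus equals $n^{-1}\sum_i(A_i-EA_i)$, where the $A_i$ are i.i.d. and
$$
\begin{aligned}
|A_i|&\lesssim\kappa_i\sum_{j=0,1}\int_{\mathcal X_1}\big|K_h\big((X_i,T_i)-(x,\gamma(x))\big)\big|\,|x-x_j|^{1-k}dx\\
&\lesssim\kappa_i\,h^{-k}\,\mathbb 1\{X_i\in\mathcal X_0,\ |T_i-\gamma(X_i)|\le ch\}\sum_{j=0,1}(h+|X_i-x_j|)^{1-k}.
\end{aligned}
$$
Since the weighted density of $(X_i,T_i)$ is bounded,
$$
E|A_i|^2\lesssim h^{-k}\sum_{j=0,1}\int_{\mathcal X_0}(h+|x-x_j|)^{2-2k}dx\lesssim\ell_nh^{2-2k}.
$$
By (B.1), the average has variance $O(h^{2\beta})$. Chebyshev's inequality completes the proof. □

**Proof of Theorem 3.2.** We perturb $P_0$ without changing the observed boundary $B$.

Let $\chi:\mathbb R^k\to[0,1]$ be smooth, equal to one for $|x|\le1/2$ and to zero for $|x|\ge1$. For $k\ge3$, put $\chi_h(x)=\chi((x-x_1)/h)$. For $k=2$, put
$$
\chi_h(x)=\frac1{j_h}\sum_{j=1}^{j_h}\chi\Big(\frac{2^j(x-x_1)}{|x_1-x_0|}\Big),\qquad j_h=\Big\lfloor\log_2\frac{|x_1-x_0|}{h}\Big\rfloor .
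$$
The gradients of these summands are supported on annuli with disjoint interiors, and they have equal $L^2$ norms. In both cases, for large $n$, we have $\chi_h(x_0)=0$ and $\chi_h(x_1)=1$, the derivatives of order $i$ are $O(h^{-i})$, and
$$
\int|\nabla\chi_h|^2\lesssim h^{k-2}/\ell_n. \tag{B.6}
$$

Let $\xi$ be a smooth divergence-free field supported in the unit ball, with $|\xi(0)|=1$. For $c_0\in(0,1]$, let $P_n$ be the model given by Lemma A.1 with
$$
S(x,v)=v+e(x,v),\qquad e(x,v)=c_0h^\beta\chi_h(x)\,\xi\big((v-v_0)/h\big).
$$

The derivatives of $e$ of order $i$ are $O(h^{\beta-i})$. Hence $e$ has bounded Hölder norm of order $\beta$ and tends to zero in $C^2$. It follows that $\tilde\psi$ and $\tilde\phi$ converge in $C^2$, and that (A1) and (A2) hold with a larger constant. The functions $B$, $T$ and $\Gamma$ are unchanged, while $\tilde f/f\to1$ and $\tilde\gamma\to\gamma$ uniformly. So (A3) and (A4) also hold with a larger constant, and $P_n\in\mathcal P(L')$ for a fixed $L'$ and all large $n$.

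Since $\operatorname{tr}e_v=0$, Lemma A.1 gives, with $v=\nu(x,w)$,
$$
|\tilde f/f-1|=|\det(I+e_v+e_x\psi_v)-1|\lesssim\big(c_0h^\beta|\nabla\chi_h(x)|+h^{2\beta-2}\big)\mathbb 1\{|v-v_0|\le h\}.
$$
Under $P_0$, the pair $(X,V)$ has a bounded density, because $W$ has one and $\psi_w$ has rank $k$ on a compact set. The likelihood ratio of one observation is $\tilde f/f$. Bounding the Kullback–Leibler divergence by the chi-square divergence, and using (B.1) and (B.6), we get
$$
\mathrm{KL}(P_n^{\otimes n}\,\|\,P_0^{\otimes n})\lesssim n\big(c_0^2h^{2\beta+2k-2}/\ell_n+h^{4\beta-4+k}\big)=c_0^2+\ell_nh^{2\beta-k-2}.
$$
The implied constant does not depend on $c_0$, and the last term tends to zero by (3.1). For small $c_0$ and large $n$, Pinsker's inequality bounds the total variation distance by $1/2$.

Finally, $\tilde\nu(x_0,w_0)=v_0$ because $\chi_h(x_0)=0$. Under $P_n$ the target is therefore $g(x_1,v_n)$, where $v_n+e(x_1,v_n)=v_0$. This equation gives $|v_n-v_0|=O(h^\beta)$, and hence $|v_n-v_0|=c_0h^\beta(1+o(1))$. By (A2), the two targets are at least $c_0r_n/(2L)$ apart for large $n$. With $c=c_0/(4L)$, the events that $\check\gamma$ lies at distance less than $cr_n$ from each target are disjoint. The two error probabilities thus sum to at least $1/2$, which is Le Cam's two-point argument. □
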